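\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\ND}{\textrm{ND-LTL}}
\newcommand{\XND}{\textrm{XND-LTL}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\U}{\mathbin{\mathrm{U}}}
\renewcommand{\S}{\mathbin{\mathrm{S}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Fe}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Urg}{\mathit{Urg}}
\newcommand{\Fin}{\mathit{Fin}}

\title{Ordered Navigation on Data Words:\\ Larger Decidable Fragments, and Undecidability of ND-LTL$^+$ over Infinite Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
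The temporal logic ND-LTL navigates along tuples of data values that respect a tree order on the attributes of a data word. Decker, Habermehl, Leucker and Thoma state that its future fragment is decidable over finite and infinite words, and its past fragment over finite words. We strengthen the two statements on finite words and correct the third. Over finite words, each fragment stays decidable when we add lexicographic comparisons of tuples, freeze-style navigation in its own direction, and negative occurrences of the class operators of the opposite direction. Over infinite words, the future fragment is in fact $\Pi^0_1$-complete for every fixed attribute order that is not an antichain. It is decidable for all tree orders if all quantifiers have offset zero, even with comparisons and negative past class operators. When the attribute order is part of the input, these decidable problems are $\Fe$-complete.
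\end{abstract}

\section{Introduction}

A run of a system with dynamically created objects can be recorded as a data word, in which every position carries a label and the identifiers of the objects involved. Identifiers are often hierarchical: a request belongs to a session, and a session to a user. A specification then has to follow a \emph{tuple} of values through the word, which in general makes satisfiability undecidable~\cite{KSZ}.

Decker, Habermehl, Leucker and Thoma~\cite{DHLT} proposed to arrange the attributes in a tree order. In their logic \ND, a quantifier $\C^r_x$ binds the values of $x$ and of all attributes below it, and then moves by $r$ positions. We call $r$ its \emph{offset}. \emph{Class operators} move along the positions at which the bound tuple occurs. The full logic is undecidable. The main theorem of~\cite{DHLT} (Theorem~7) states that the fragment $\ND^+$, with future class operators only, is decidable over finite and infinite words, and that the past fragment $\ND^-$ is decidable over finite words.

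\paragraph{Contributions.}
We work in an extension \XND{} of \ND. Its data values are rational numbers, tuples can be compared lexicographically, and the ordinary temporal operators may carry the bound tuple along, as in Freeze LTL. A formula is \emph{forward} if the ordinary past operators do not carry the tuple and the past class operators occur only negatively. \emph{Backward} formulae are defined symmetrically. A forward formula is \emph{lazy} if all its offsets are zero and no ordinary operator carries the tuple. We prove the following (Theorem~\ref{thm:main} and Table~\ref{tab:overview}).
\begin{enumerate}
\item Over finite words, forward and backward formulae are decidable. They include $\ND^+$ and $\ND^-$, respectively.
\item Over infinite words, $\ND^+$ is \emph{undecidable}, contrary to~\cite{DHLT}. Two comparable attributes and one subformula with a non-zero offset suffice. Both $\ND^+$ and the forward fragment are $\Pi^0_1$-complete.
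\item Over infinite words, lazy formulae are decidable, for all tree orders.
\end{enumerate}
The problems in 1 and 3 are $\Fe$-complete when the attribute order is part of the input. We also obtain a dichotomy for $\ND^+$ over infinite words. Fix the attribute order and the set of attributes that may be quantified with a non-zero offset. Then satisfiability is decidable exactly if this set is empty or the order is an antichain (Corollary~\ref{cor:dichotomy}).

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Fragments & Finite words & Infinite words\\
\hline
lazy; $\ND^+$ with zero offsets & $\Fe$-complete & $\Fe$-complete\\
forward; $\ND^+$ & $\Fe$-complete & $\Pi^0_1$-complete\\
backward; $\ND^-$ & $\Fe$-complete & undecidable~\cite{DHLT}\\
\hline
\end{tabular}
\medskip
\caption{Satisfiability, with the attribute order as part of the input.}
\label{tab:overview}
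\end{table}

\paragraph{Related Work.}
Over an antichain of attributes, \ND{} is the logic BD-LTL of Kara, Schwentick and Zeume~\cite{KSZ}, which is decidable over finite and infinite words. Demri and Lazi\'c~\cite{DL} showed that future Freeze LTL with one register is decidable over finite words and $\Pi^0_1$-complete over infinite words. Figueira, Hofman and Lasota~\cite{FHL} treat alternating one-register automata on finite words with ordered, but not nested, values. Decker and Thoma~\cite{DT} extended Freeze LTL to tree-ordered attributes with equality tests and proved it $\Fe$-complete over finite words. Their lower bound comes from nested counter systems and also applies to \ND; its proof was corrected, and the bounds for fixed depth were sharpened, by Balasubramanian and Schmidt~\cite{BS}. In~\cite{DT} that logic is described as incomparable with \ND, and decidability over infinite words is named as an advantage of $\ND^+$. Our forward fragment contains both $\ND^+$ and the logic of~\cite{DT} over tree orders. We do not address tight bounds for fixed depth.

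Several of our tools are borrowed. The undecidability proof combines the encoding of a counter by two attributes from~\cite{DHLT} with the faulty counter automata of~\cite{DL,OW}. Finite words are handled by saturation in a downward well-structured system~\cite{FS}. The $\Pi^0_1$ upper bound uses breakpoints~\cite{MH}, as is done for Freeze LTL in~\cite{DL}. The procedure for lazy formulae adapts the analysis of recurring transitions in~\cite{DHLT}. There, however, a branching attribute order is first made linear by means of offsets, which is not available to us. We therefore use automata that read a whole tree of tuples in one step. The complexity analysis follows the method of~\cite{SS,HSS}.

\paragraph{Example.}
Take attributes $x<y$ for a session and a request number within it. The formula
\[
\G\bigl(\mathit{req}\to \C^0_y(\neg\Y^=\top\land\X^=\mathit{ans})\bigr)
\]
says that every request is new and that the next event concerning it is an answer. It uses class operators of both directions and is lazy. The formula
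\[
\G\bigl(\mathit{req}\to \C^0_y\,\X\G((\mathit{req}\land{\uparrow}x)\to{\prec}y)\bigr)
\]
says that request numbers increase within each session. It is forward but not lazy.

\section{Preliminaries}

A \emph{tree order} is a finite partial order $(A,\le)$ of \emph{attributes} in which every set $x^\downarrow=\{y\mid y\le x\}$ is a chain. Its minimal elements are \emph{roots}, and its \emph{depth} is $\max_x|x^\downarrow|$. A sequence $e_0,e_1,\dots$ in a quasi-order is \emph{bad} if there are no $i<j$ with $e_i\le e_j$. A \emph{well-quasi-order (WQO)} has no infinite bad sequence.

\subsubsection{Data Words.}
Let $AP$ be a finite set of propositions. A \emph{data word} is a non-empty finite or infinite sequence $w=(a_0,\mathbf d_0)(a_1,\mathbf d_1)\dots$ with $a_i\subseteq AP$ and $\mathbf d_i\colon A\to\Q$. If $x^\downarrow$ consists of $x_1<\dots<x_n$, the \emph{$x$-tuple} at position $i$ is
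\[
\nu_i(x)=(\mathbf d_i(x_1),\dots,\mathbf d_i(x_n)).
\]
A tuple $d\in\Q^*$ \emph{occurs} at $i$ if $d=\nu_i(x)$ for some $x$. The set of these positions is $\pos_d(w)$. The empty tuple is $\epsilon$. For formulae that only test equalities, $\Q$ may be replaced by any infinite set.

\subsubsection{Incrementing Counter Automata.}
Such an automaton has finitely many states, among them an initial state and some accepting states, and counters $1,\dots,n$ over $\mathbb N$ that start at zero. Each transition increments a counter, decrements it, or tests it for zero. In addition, counters may grow spontaneously at any time. It is $\Pi^0_1$-complete to decide whether some infinite run visits accepting states infinitely often~\cite[Theorem~2.9(b)]{DL}.

\subsubsection{Fast-growing Complexity.}
Let $\Omega_1=\omega$ and $\Omega_{i+1}=\omega^{\Omega_i}$, with supremum $\varepsilon_0$. For a strictly increasing $g$ with $g(n)>n$, put $F_{g,0}=g$, $F_{g,\alpha+1}(n)=F_{g,\alpha}^{n+1}(n)$ and $F_{g,\lambda}(n)=F_{g,\lambda(n)}(n)$, where $\lambda(n)$ is the standard fundamental sequence of the limit $\lambda$. We refer to~\cite{Sch16} for the class $\Fe$ and use two facts.
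\begin{enumerate}[({F}1)]
\item If $g$ and $p$ are elementary, every problem decidable in time $F_{g,\varepsilon_0}(p(n))$ is in $\Fe$~\cite[Section~4]{Sch16}.
\item Let $\|\alpha\|$ be the largest coefficient at any depth of the Cantor normal form of $\alpha<\varepsilon_0$. A sequence $\alpha_0>\alpha_1>\cdots$ below $\omega^\beta$, with $\|\omega^\beta\|\le n$ and $\|\alpha_i\|\le g^i(n)$, has length at most $F_{g,\beta}(n)$. This follows from~\cite[Theorem~3.3]{Sch14}.
\end{enumerate}

\section{Ordered Navigation with Frozen Tuples}

The formulae of \XND{} are given by the following grammar, where $p\in AP$, $x\in A$ and $r\in\mathbb Z$.
\begin{align*}
\psi::={}&\top\mid p\mid @x\mid{\uparrow}x\mid{\prec}x\mid\neg\psi\mid\psi\land\psi\mid\C^r_x\psi\\
&\mid\X\psi\mid\Y\psi\mid\psi\U\psi\mid\psi\S\psi\mid\X^=\psi\mid\Y^=\psi\mid\psi\U^=\psi\mid\psi\S^=\psi
\end{align*}
We call $@x$, ${\uparrow}x$ and ${\prec}x$ \emph{tests}. The operators $\X,\Y,\U,\S$ are \emph{global}, and those marked with $=$ are \emph{class operators}. The connectives $\lor,\to,\F,\G$ are the usual abbreviations.

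A formula is evaluated at a word $w$, a position $i$ and a tuple $d\in\Q^*$. Propositions and Boolean connectives have their usual meaning, and
\[
\begin{array}{l@{\quad}l}
(w,i,d)\models @x&\text{if } d=\nu_i(x),\\
(w,i,d)\models{\uparrow}x&\text{if $\nu_i(x)$ is a prefix of $d$},\\
(w,i,d)\models{\prec}x&\text{if $d$ is lexicographically smaller than $\nu_i(x)$},\\
(w,i,d)\models\C^r_x\psi&\text{if } 0\le i+r<|w| \text{ and }(w,i+r,\nu_i(x))\models\psi.
\end{array}
\]
A temporal operator keeps $d$ fixed and moves within its \emph{range} $P$. The range is the set of all positions for a global operator, and $\pos_d(w)$ for a class operator. The formulae $\X\psi$ and $\X^=\psi$ hold at $i$ if $P$ has an element greater than $i$ and $\psi$ holds at the least one. The formulae $\psi_1\U\psi_2$ and $\psi_1\U^=\psi_2$ hold at $i$ if $\psi_2$ holds at some $j\in P$ with $j\ge i$ and $\psi_1$ holds at all $j'\in P$ with $i\le j'<j$. The past operators $\Y,\Y^=,\S,\S^=$ are their mirror images.

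A formula is \emph{closed} if each test and each class operator lies in the scope of a quantifier, and \emph{open} otherwise. The truth of a closed formula does not depend on $d$. A closed formula $\varphi$ is \emph{satisfiable} if $(w,0,\epsilon)\models\varphi$ for some $w$.

The logic \ND{} is obtained by allowing only the tests $@x$ and applying global operators only to closed formulae.\footnote{The clause for $\C^r_x$ in \ND{} is printed in~\cite{DHLT} with $0<i+r$. We use $0\le i+r$, as that paper does for BD-LTL. Nothing below depends on this: the strict version is $\C^r_x(\psi\land\Y\top)$, and our reductions tolerate an extra first position.} Its fragment $\ND^+$ omits $\Y^=$ and $\S^=$, and $\ND^-$ omits $\X^=$ and $\U^=$. The freeze quantifier of~\cite{DT} is $\C^0_x$, and its check operator is ${\uparrow}x$.

\begin{definition}[Fragments]
A closed formula is \emph{forward} if $\Y$ and $\S$ are applied only to closed formulae, and every $\Y^=$ and $\S^=$ lies under an odd number of negations. It is \emph{backward} if the same holds for $\X,\U$ and $\X^=,\U^=$. A forward formula is \emph{lazy} if all its offsets are $0$ and all global operators are applied only to closed formulae.
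\end{definition}

The condition on negations cannot be dropped, as \ND{} is undecidable over finite and infinite words~\cite[Theorem~5]{DHLT}.

\section{$\ND^+$ is Undecidable over Infinite Words}

We encode runs of an incrementing counter automaton. Call an infinite path in its transition graph \emph{executable} if some run follows it. The first step is to describe these paths without reference to counter values.

\begin{lemma}\label{lem:matching}
An infinite path from the initial state is executable iff for each counter $c$ there is an injection $f_c$ with the following property. It maps every increment of $c$ that is followed by some test of $c$ to a later decrement of $c$, with no test of $c$ in between.
\end{lemma}
\begin{proof}
The least possible counter values along the path are obtained by reading a decrement as $v\mapsto\max(0,v-1)$. The path is executable iff these values are zero at all tests. If they are, let every decrement cancel an earlier uncancelled increment whenever there is one. This defines $f_c$.

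Conversely, let $f_c$ be given. As long as a test of $c$ is still to come, the least value of $c$ after step $s$ is at most the number of increments $s'\le s$ with $f_c(s')>s$. This follows by induction on $s$, since each decrement has at most one preimage. Just before a test the number is zero.\qed
\end{proof}

\begin{theorem}[Undecidability]\label{thm:undec}
Fix a tree order $(A,\le)$ that is not an antichain, and any $z\in A$. Satisfiability of $\ND^+$ over infinite words is $\Pi^0_1$-hard, even for formulae whose only non-zero offset occurs in one subformula $\C^r_z@z$.
\end{theorem}
\begin{proof}
Choose a root $x$ and an attribute $y>x$, and let $u$ be the root with $u\le z$. Consider an automaton with $n$ counters. Step $s$ of a path is encoded by \emph{block} $s$, which consists of $2n$ positions marked $h_1,g_1,\dots,h_n,g_n$ in this order. Each position has exactly one mark, and all positions of a block carry the transition of that step as a proposition. An LTL formula $\Phi_0$ says that the word has this shape, and that the transitions form a path from the initial state that visits accepting states infinitely often. Write $\mathit{inc}_c$, $\mathit{dec}_c$ and $\mathit{zero}_c$ for the disjunctions of the corresponding transitions. Let $\Phi$ be the conjunction of $\Phi_0$ and
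\begin{align*}
\Phi_1&=\G\Bigl(\bigl({\textstyle\bigvee_c}(h_c\land\neg\mathit{zero}_c)\bigr)\to\C^{2n}_z@z\Bigr),\\
\Phi_2&={\textstyle\bigwedge_c}\,\G\bigl((h_c\land\neg\mathit{zero}_c)\to\C^0_u\X^=(g_c\land@x)\bigr),\\
\Phi_3&={\textstyle\bigwedge_c}\,\G\bigl((h_c\land\mathit{zero}_c)\to\C^0_u\neg\X^=\top\bigr),\\
\Phi_4&={\textstyle\bigwedge_c}\,\G\bigl((g_c\land\mathit{inc}_c\land\F\mathit{zero}_c)\to\C^0_y\X^=(g_c\land\mathit{dec}_c\land@y)\bigr).
\end{align*}
We show that $\Phi$ is satisfiable iff some path as in $\Phi_0$ is executable.

($\Rightarrow$) Take a model. Let step $s$ increment $c$, and let $s'>s$ be the first later test of $c$. By $\Phi_1$, the $h_c$-positions of blocks $s,\dots,s'$ have the same $z$-tuple, and hence the same $u$-value $e$. By $\Phi_2$, the next occurrence of $(e)$ after the $h_c$-position of block $s$ is a $g_c$-position with $x$-value $e$. Since $(e)$ occurs at the $h_c$-position of block $s+1$, this is the $g_c$-position of block $s$. Its $y$-tuple $d$ therefore starts with $e$.

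By $\Phi_4$, the next occurrence of $d$ is the $g_c$-position of a block that decrements $c$. Call this block $f_c(s)$. The tuple $(e)$ occurs there too, so $\Phi_3$ gives $f_c(s)<s'$. If $s_1<s_2$ had the same image, their $y$-tuples would be equal. The next occurrence after block $s_1$ would then be no later than block $s_2$, which precedes $f_c(s_2)$, a contradiction. So $f_c$ is injective and Lemma~\ref{lem:matching} applies.

($\Leftarrow$) Take an executable path with injections $f_c$. Let $e(s,c)$ be a value that encodes, injectively, the counter $c$ and the number of tests of $c$ before step $s$. Assign the data of block $s$ as follows.
\begin{itemize}
\item At $h_c$, all roots get $e(s,c)$ and all other attributes get $0$.
\item At $g_c$, if step $s$ tests $c$, all attributes get a value used nowhere else.
\item Otherwise, at $g_c$ all roots get $e(s,c)$. The other attributes get $f_c(s)+1$ if $f_c(s)$ is defined, and $s+1$ if not.
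\end{itemize}
The value $e(s,c)$ changes exactly after a test of $c$ and never returns, so $\Phi_1$, $\Phi_2$ and $\Phi_3$ hold. If $f_c(s)$ is defined, then $e(s,c)=e(f_c(s),c)$. As $f_c$ is injective, the $y$-tuple at $g_c$ in block $s$ occurs at just one other position, namely at $g_c$ in block $f_c(s)$. So $\Phi_4$ holds.\qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:undec} contradicts the infinite-word case of~\cite[Theorem~7]{DHLT}. The gap is in the elimination of offsets, which simulates a register automaton by a suffix-closed data automaton (Lemma~3 there, and its nested variant). A value is marked when it is stored in a register, and a later release step must unmark it. But every state of the class automaton is initial, so a release step can also be taken by a fresh value that was never stored. On a finite word, counting excludes this: stores and releases alternate, and each store needs a later release of its own. On an infinite word, the $n$-th store can be matched with the $(n+1)$-st release, and the simulation is unsound. Our theorem does not contradict the emptiness results of~\cite{DHLT} for nested data automata, or its bounds for fragments of BD-LTL.
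\end{remark}

Without offsets the logic is still hard. The following bound is essentially due to~\cite{DT,BS}; Appendix~\ref{app:hard} gives the reduction in the form we need.

\begin{proposition}\label{prp:hard}
With the tree order as part of the input, $\ND^+$ with zero offsets is $\Fe$-hard over finite and over infinite words. The same holds for $\ND^-$ over finite words.
\end{proposition}

\section{Deciding Satisfiability of the Extended Fragments}

We first introduce an automaton model and solve its emptiness problems. Then we translate forward formulae into it and bound the running time.

\subsection{Tile Automata}

Fix a height $k\ge0$ and a finite set $\Gamma$ of labels. A \emph{tree} is a map $c\colon\dom c\to\Gamma$ whose domain is a finite, non-empty, prefix-closed subset of $\Q^{\le k}$. Its size $|c|$ is its number of nodes. We write $c\subseteq e$ if the tree $c$ is a restriction of $e$. If $(a)\in\dom c$, the \emph{immediate subtree} $c/a$ maps $d$ to $c(ad)$.

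An \emph{automorphism} is a bijection of $\Q^{\le k}$ that preserves the prefix order and the lexicographic order. Two trees are \emph{isomorphic} if an automorphism maps one to the other. Every increasing map between finite subsets of $\Q$ extends to an increasing bijection of $\Q$. Applying this at each node shows that isomorphism classes are just finite labelled trees with ordered siblings.

Write $c\sqsubseteq e$ if $c$ is isomorphic to a restriction of $e$. Equivalently, the root labels agree and the sequence of immediate subtrees of $c$ embeds into that of $e$ with respect to $\sqsubseteq$. By Higman's lemma~\cite{Hig} and induction on $k$, this is a WQO.

\begin{definition}[Tile automaton]
A \emph{tile automaton} over $k$ and $\Gamma$ consists of
\begin{itemize}
\item a decidable, isomorphism-closed set of trees, called \emph{tiles};
\item a number $b$ such that every tile $t$ has a \emph{core} $t^\circ\subseteq t$ of size at most $b$, for which all trees $t'$ with $t^\circ\subseteq t'\subseteq t$ are tiles;
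\item a relation $E\subseteq\Gamma\times\Gamma$ and sets $\Urg,\Fin\subseteq\Gamma$ of \emph{urgent} and \emph{final} labels;
\item a non-empty family $\mathcal B$ of subsets of $\Gamma$, each containing $\Fin$.
\end{itemize}
It is \emph{lazy} if $\Urg=\emptyset$ and all tiles have size at most $b$.
\end{definition}

In a sequence of trees, the \emph{class string} of a node $d$ lists the labels of $d$ in those trees that contain $d$. The sequence is \emph{consistent} if adjacent letters of every class string are related by $E$, and a node with an urgent label also belongs to the next tree, if there is a next tree. It is \emph{good} if, in addition, every finite non-empty class string ends in $\Fin$ and every infinite one visits each $B\in\mathcal B$ infinitely often. A \emph{continuation} of a tree $c$ is a good sequence $c\,t_1t_2\dots$ in which the $t_i$ are tiles; there may be none. We call $c$ \emph{viable} if it has a finite or infinite continuation.

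\begin{theorem}\label{thm:tiles}
Given a tile automaton and a tree $c$, it is decidable whether $c$ has a finite continuation. Existence of an infinite continuation is in $\Pi^0_1$, and it is decidable for lazy automata.
\end{theorem}

The proof takes the rest of this subsection. A \emph{step} $c\to_t e$ is possible if $t$ is a tile and $c\,t$ is consistent. The tree $e$ has domain $\dom c\cup\dom t$; it agrees with $t$ on $\dom t$ and with $c$ elsewhere. Two observations follow from the definitions, because the conditions on class strings are inherited by suffixes.
\begin{enumerate}[({O}1)]
\item A sequence $c\,t_1\dots t_n$ with tiles $t_i$ is consistent iff $c\to_{t_1}\dots\to_{t_n}e$ for some $e$. In that case, for any sequence $\sigma$ of tiles, $c\,t_1\dots t_n\sigma$ is good iff $e\,\sigma$ is good.
\item If $c'\subseteq c$ and $c\,\sigma$ is consistent or good, then so is $c'\sigma$.
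\end{enumerate}

\begin{lemma}[Saturation]\label{lem:sat}
From $c$ one can compute a finite set $\Min(c)$ of trees reachable from $c$ in at least one step, such that $c\to^+e$ implies $e'\sqsubseteq e$ for some $e'\in\Min(c)$.
\end{lemma}
\begin{proof}
Call a step \emph{small} if it adds at most $b$ nodes. A tree has finitely many small successors up to isomorphism, and they can be computed.

If $c_1\sqsubseteq c_2\to_t e_2$, then $c_1$ has a small successor $e_1\sqsubseteq e_2$. Indeed, after applying an automorphism we may assume $c_1\subseteq c_2$. Let $t'$ be the restriction of $t$ to the nodes in $t^\circ$ or in $c_1$. Then $t'$ is a tile, and $c_1\to_{t'}e_1$ is a small step with $e_1\subseteq e_2$.

Now build a list, starting with the small successors of $c$ as candidates. A candidate is discarded if some listed tree is below it. Otherwise it is appended, and its small successors become candidates. The list $e_0,e_1,\dots$ is a bad sequence with
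\begin{equation}\label{eq:control}
|e_i|\le|c|+(i+1)b,
\end{equation}
so the procedure stops. At that point, every small successor of $c$ or of a listed tree is above a listed tree. By the previous paragraph and induction on the number of steps, so is every $e$ with $c\to^+e$.\qed
\end{proof}

By (O1), $c$ has a finite continuation iff $c$ or some tree in $\Min(c)$ has only final labels. This proves the first claim of Theorem~\ref{thm:tiles}.

\subsubsection{Infinite Continuations of Lazy Automata.}
A lazy automaton $\mathcal A$ has finitely many isomorphism classes of tiles. For a set $T$ of such classes and $k\ge1$, let $\mathcal A_T$ be the lazy automaton of height $k-1$ whose tiles are the immediate subtrees of tiles in $T$. Its other components are those of $\mathcal A$. For a tree $e$, consider the following properties.
\begin{enumerate}[({R}1)]
\item There is a sequence $\tau_1\tau_2\ldots\in T^\omega$, containing every member of $T$ infinitely often, such that $e(\epsilon)\tau_1(\epsilon)\tau_2(\epsilon)\dots$ is an $E$-path that visits each $B\in\mathcal B$ infinitely often.
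\item Every immediate subtree of $e$, and of each tile in $T$, is viable in $\mathcal A_T$.
\end{enumerate}
For $k=0$, property (R2) holds vacuously.

\begin{lemma}\label{lem:lazy}
In a lazy automaton, $c$ has an infinite continuation iff (R1) and (R2) hold for some $e\in\Min(c)$ and some $T$.
\end{lemma}
\begin{proof}
($\Rightarrow$) Let $c\,t_1t_2\dots$ be an infinite continuation, and let $T$ be the set of classes that occur in it infinitely often. Choose $n\ge1$ such that all tiles after $t_n$ belong to $T$. The tree reached after $n$ steps is above some $e\in\Min(c)$. By (O1) and (O2), and after applying an automorphism, $\sigma=e\,t_{n+1}t_{n+2}\dots$ is good. The class string of $\epsilon$ gives (R1).

For $a\in\Q$, keep those trees of $\sigma$ that contain $(a)$, and replace each by its immediate subtree at $a$. As no label is urgent, every non-empty suffix of the resulting sequence is a continuation in $\mathcal A_T$ of its first tree. Up to isomorphism, each tree mentioned in (R2) is the first tree of such a suffix.

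($\Leftarrow$) By (O1) it suffices to construct an infinite continuation $e\,t_1t_2\dots$. We choose $t_i\in\tau_i$, so that (R1) takes care of the node $\epsilon$. Call $a\in\Q$ \emph{used} once $(a)$ has appeared in $e$ or in a chosen tile. When $a$ first becomes used, (R2) lets us fix a continuation in $\mathcal A_T$ of the immediate subtree at $a$. The tiles of this continuation are the \emph{tasks} of $a$, to be performed in order. The used values with outstanding tasks are kept in a finite first-in first-out queue.

At stage $i$, suppose that the queue has a head $a$ whose next task $s$ is isomorphic to an immediate subtree of $\tau_i$. Choose $t_i\in\tau_i$ with $t_i/a=s$, such that all other children of the root are unused values. This is possible because $\Q$ is dense without endpoints and only finitely many values are used. The task $s$ is now performed, and $a$ moves to the back of the queue, or leaves it if it has no further task. In every other case choose $t_i\in\tau_i$ such that all children of the root are unused.

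Every task is isomorphic to an immediate subtree of some member of $T$, and that member recurs in $\tau_1\tau_2\dots$. So the head of the queue is always served after finitely many stages, and all tasks are performed. Hence, for each used $a$, the immediate subtrees at $a$ in $e\,t_1t_2\dots$ form exactly the continuation fixed for $a$. The class strings of all nodes $ad$ therefore satisfy the requirements.\qed
\end{proof}

Property (R1) is non-emptiness of a generalised B\"uchi automaton. Property (R2) is decidable by induction on $k$, using both the finite and the infinite case at height $k-1$. This proves the claim of Theorem~\ref{thm:tiles} on lazy automata.

\subsubsection{Infinite Continuations in General.}
A \emph{round} is a sequence of steps $c\to_{t_1}\dots\to_{t_n}e$ with $n\ge1$, such that for every $d\in\dom c$, either $e(d)\in\Fin$ or each $B\in\mathcal B$ contains some $t_i(d)$. Let $V_n$ be the set of trees from which $n$ consecutive rounds can be made.

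\begin{lemma}\label{lem:rounds}
A tree has an infinite continuation iff it belongs to $V_n$ for all $n$. Membership in $V_n$ is decidable, uniformly in $n$ and the automaton.
\end{lemma}
\begin{proof}
An infinite continuation can be cut into rounds. At the start of a round there are finitely many nodes, and we wait until each of them has received its last label or has visited every $B$.

Conversely, the tiles of infinitely many consecutive rounds form a continuation. A node with a finite class string receives no label in some late round, so its last label is final, as $\mathcal B\neq\emptyset$. A node with an infinite class string receives labels in infinitely many rounds. In all but possibly the first of these it visits every $B$, because $\Fin\subseteq B$.

If $c'\subseteq c$, the tiles of a round from $c$ to $e$ form a round from $c'$ to some $e'\subseteq e$. So the sets $V_0\supseteq V_1\supseteq\cdots$ are downward closed. Since $\sqsubseteq$ is a WQO, $V_n=V_{n+1}$ for some $n$. Every tree in this $V_n$ has a round leading into $V_n$, and thus infinitely many consecutive rounds. This proves the equivalence.

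For decidability, consider the automaton with labels $(\gamma,\mathcal P)$, where $\mathcal P\subseteq\mathcal B$. Its tiles are the original ones with arbitrary annotations $\mathcal P$, and urgency depends only on $\gamma$. It allows $(\gamma',\mathcal P')$ after $(\gamma,\mathcal P)$ iff $(\gamma,\gamma')\in E$ and $\mathcal P'=\{B\in\mathcal P\mid\gamma'\notin B\}$. Let $\hat c$ be $c$ with all nodes annotated by $\mathcal B$. Call an annotated tree \emph{complete} if each of its labels has $\gamma\in\Fin$ or $\mathcal P=\emptyset$. New nodes can be annotated by $\emptyset$. Hence the ends of rounds from $c$ are exactly the projections of the complete trees reachable from $\hat c$ in at least one step. Completeness and $V_n$ are downward closed. So $c\in V_{n+1}$ iff some complete tree in $\Min(\hat c)$ projects into $V_n$, which is decidable by induction.\qed
\end{proof}

This gives the $\Pi^0_1$ bound and finishes the proof of Theorem~\ref{thm:tiles}.

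\subsection{From \XND{} to Tile Automata}

\begin{lemma}[Translation]\label{lem:trans}
From a forward formula $\varphi$ one can construct a tile automaton and a tree $c_0$ such that $\varphi$ has a finite (infinite) model iff $c_0$ has a finite (infinite) continuation. If $\varphi$ is lazy, so is the automaton.
\end{lemma}

\subsubsection{Normal Form.}
Let $k$ be the depth of $A$ and $m$ the largest absolute value of an offset, or $0$ if there is none. Pad every word with $m$ arbitrary valuations before its start and, if it is finite, after its end. These do not count as positions. They only serve to define, for $|j|\le m$, an auxiliary quantifier:
\[
(w,i,d)\models\D^j_x\psi\quad\text{if }(w,i,\nu_{i+j}(x))\models\psi.
\]
Whatever the padding, $\C^r_x\psi\equiv\X^r\D^{-r}_x\psi$, where $\X^r$ means $\Y^{-r}$ for $r<0$. Moreover $\neg\D^j_x\psi\equiv\D^j_x\neg\psi$.

Replace all $\C^r_x$ in this way. Then push negations to the propositions and tests, using $\bot$, $\lor$ and the duals of the temporal operators. We call the original temporal operators \emph{strong}, their duals \emph{weak}, and the unary ones \emph{step operators}. A weak step operator is true when the position it addresses does not exist. Since $\varphi$ is forward, the result has two properties: every past class operator is weak, and global past operators are applied only to closed formulae. If $\varphi$ is lazy, then $m=0$ and all global operators are applied only to closed formulae.

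For a formula $\theta$ headed by a binary temporal operator, let $\N_\theta$ be the step operator with the same direction, range and strength. Let $\mathit{cl}$ consist of the subformulae of $\varphi$ and the formulae $\N_\theta\theta$ for all such subformulae $\theta$.

\subsubsection{Labels and Tiles.}
A \emph{role} is a pair $(j,x)$ with $|j|\le m$ and $x\in A$. At position $i$ it is meant to name the tuple $\nu_{i+j}(x)$. There are three disjoint kinds of labels:
\begin{itemize}
\item a special label $\iota$;
\item \emph{root labels} $H$, where $H$ is a set of closed formulae from $\mathit{cl}$;
\item \emph{inner labels} $(\rho,H)$, where $\rho$ is a set of roles and $H\subseteq\mathit{cl}$.
\end{itemize}
Root labels have no roles. A formula in $H$ is \emph{active} if it is open or the label is a root label. Every label \emph{counts} for the global operators. It counts for the class operators if it has a role of the form $(0,x)$.

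A tile $t$ has a root label at $\epsilon$ and inner labels elsewhere. Writing $H(d)$ for the formulae at node $d$, we require the following.
\begin{enumerate}[({T}1)]
\item Each role $(j,x)$ belongs to exactly one node $t[j,x]$, which has length $|x^\downarrow|$. If $x\le y$, then $t[j,x]$ is a prefix of $t[j,y]$.
\item Every closed formula in $H(d)$ is in $H(\epsilon)$, and $H(\epsilon)$ contains neither $\bot$ nor a pair $p,\neg p$.
\item Let $\theta\in H(d)$ be active. If $\theta$ is a test or negated test on $x$, it is true of $d$ when the $x$-tuple is taken to be $t[0,x]$. If $\theta$ is a conjunction (disjunction), both (at least one) of its arguments are in $H(d)$. If $\theta=\D^j_x\psi$, then $\psi\in H(t[j,x])$.
\item Let $\theta\in H(d)$ be active and headed by a binary temporal operator with arguments $\psi_1,\psi_2$. If the label does not count for the operator, then $\N_\theta\theta\in H(d)$. If it counts and the operator is strong, $H(d)$ contains $\psi_2$, or both $\psi_1$ and $\N_\theta\theta$. If it counts and the operator is weak, $H(d)$ contains $\psi_2$ and at least one of $\psi_1$, $\N_\theta\theta$.
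\end{enumerate}
For lazy $\varphi$ we also require that every node other than $\epsilon$ has a role. The conditions are invariant under automorphisms. The core consists of $\epsilon$ and the nodes with roles. It is prefix-closed by (T1), has at most $b=1+(2m+1)|A|$ nodes, and removing other nodes preserves all conditions.

\subsubsection{Transitions and Acceptance.}
The tree $c_0$ is a single node labelled $\iota$. The relation $E$ allows after $\iota$ the root labels that contain $\varphi$ and no formula $\Y\psi$. For labels $\gamma,\gamma'\neq\iota$, we put $(\gamma,\gamma')\in E$ if the following hold.
\begin{enumerate}[({E}1)]
\item If $\gamma$ has a role $(j,x)$ with $j>-m$, then $\gamma'$ has the role $(j-1,x)$.
\item If $\N$ is a future step operator and $\N\psi$ is active in $\gamma$, then $\gamma'$ contains $\psi$ if it counts for $\N$, and contains $\N\psi$ otherwise.
\item The same holds for past step operators, with $\gamma$ and $\gamma'$ exchanged.
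\end{enumerate}
An inner label is urgent if it has a role $(j,x)$ with $j>-m$, or an active formula headed by $\X$ or its dual. For lazy $\varphi$ there are no such labels, so the automaton is lazy. A label other than $\iota$ is final if it has no active formula $\X\psi$ or $\X^=\psi$. The family $\mathcal B$ consists of
\begin{itemize}
\item the set $B_0$ of labels that count for the class operators or contain no $\X^=\psi$;
\item for each $\theta\in\mathit{cl}$ of the form $\psi_1\U\psi_2$ or $\psi_1\U^=\psi_2$, the set $B_\theta$ of labels in which $\N_\theta\theta$ is not active, or which count for $\N_\theta$ and contain $\psi_2$.
\end{itemize}
All these sets contain the final labels.

\begin{proof}[of Lemma~\ref{lem:trans}]
($\Rightarrow$) Let $w$ be a padded model. For each position $i$ we define a tree $t_i$. Its nodes are $\epsilon$ and the tuples $\nu_l(x)$ with $-m\le l\le i+m$, or only those with $l=i$ if $\varphi$ is lazy. A node $d\neq\epsilon$ gets the roles $(j,x)$ with $d=\nu_{i+j}(x)$, and all formulae of $\mathit{cl}$ that are true at $(w,i,d)$. The root gets the true closed formulae. Then (T1)--(T3) are immediate, and (T4) is the usual unfolding law.

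Every occurrence of $d$ is a position whose tile contains $d$, and the labels of $d$ that count for the class operators are exactly those at its occurrences. Furthermore, if $d$ has a role $(j,x)$ with $j>-m$, or an active formula headed by a global operator, then $d=\epsilon$ or $\varphi$ is not lazy. In both cases $d$ belongs to all later tiles. These facts give (E1)--(E3) and the condition on urgent labels. The pair $(\iota,t_0(\epsilon))$ is in $E$ because $w$ is a model.

They also give acceptance. A true active formula $\X\psi$ or $\X^=\psi$ implies that $d$ belongs to a later tile, so finite class strings end in $\Fin$. If some $\X^=\psi$ is true of $d$ infinitely often, then $d$ occurs infinitely often, so $B_0$ is visited infinitely often in any case. If $\N_\theta\theta$ is active at $d$ infinitely often, then $\psi_2$ is true at infinitely many positions of the range, and almost all of them give labels of $d$ in $B_\theta$. Hence $c_0t_0t_1\dots$ is a continuation.

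($\Leftarrow$) Let $c_0t_0t_1\dots$ be a continuation. It contains a tile, because $\iota$ is not final. Write $H_i(d)$ for the formulae at $d$ in $t_i$. Urgency, (E1) and (T1) give $t_i[j,x]=t_{i+1}[j-1,x]$ for $j>-m$. So $t_i[j,x]$ depends only on $i+j$ and $x$. By (T1), there is therefore a padded word $w$, with one position per tile, such that $\nu_{i+j}(x)=t_i[j,x]$ and $a_i=AP\cap H_i(\epsilon)$. Again, $d$ occurs at $i$ iff it has a label in $t_i$ that counts for the class operators.

\emph{Claim.} Let $\N\psi$ be active in $H_i(d)$, for a step operator $\N$. If the position $i'$ addressed by $\N$ exists, then $d\in\dom t_{i'}$ and $\psi\in H_{i'}(d)$. If $\N$ is strong, then $i'$ exists.

Suppose first that $\N$ is global. Either $d=\epsilon$, or $\N$ is a future operator and the label is urgent. So $d\in\dom t_{i'}$, and (E2) or (E3) applies. For $\N=\X$, the label is not final, so $i$ is not the last position. For $\N=\Y$ we have $i>0$ by the rule for $\iota$. Now suppose that $\N$ is a class operator. Then (E2) or (E3) passes $\N\psi$ along the class string of $d$ until it reaches a counting label, which is the one at $i'$. The only strong case is $\X^=$. If $i'$ did not exist, all later labels of $d$ would contain $\X^=\psi$ and would not count. This violates the condition on $\Fin$ or on $B_0$, and the claim is proved.

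We show by induction on $\theta$ that $\theta\in H_i(d)$ implies $(w,i,d)\models\theta$. By (T2) we may assume that $\theta$ is active. Literals, Boolean connectives and $\D^j_x$ are covered by (T2) and (T3), and step operators by the claim.

Let $\theta$ be headed by a binary temporal operator. Applying (T4) and the claim repeatedly, we walk from $i$ through the range of the operator in its direction, and find $\theta$ in each label of $d$ at which we stop.
\begin{itemize}
\item If the operator is weak, each visited position of the range has $\psi_2$. The walk ends only at a position that also has $\psi_1$, or when the range is exhausted.
\item If it is strong, each visited position of the range has $\psi_1$ until one has $\psi_2$, and the walk cannot end in any other way. It cannot be infinite either. For $\S$ this is clear. For $\U$ and $\U^=$, all labels of $d$ from $i$ on would contain $\N_\theta\theta$, and no counting one would contain $\psi_2$, contrary to the condition on $B_\theta$.
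\end{itemize}
In both cases the induction hypothesis for $\psi_1$ and $\psi_2$ yields $\theta$. Since $\varphi\in H_0(\epsilon)$, the word $w$ is a model.\qed
\end{proof}

\subsection{Complexity}

The running time is governed by the length of the bad sequences in Lemma~\ref{lem:sat}. The next lemma is proved in Appendix~\ref{app:length}.

\begin{lemma}\label{lem:length}
There is an elementary function $g$ with the following property. Let $k\ge1$ and $n\ge k+|\Gamma|$. Every bad sequence $e_0,e_1,\dots$ of trees of height at most $k$ with $|e_i|\le(i+1)n$ has length at most $F_{g,\Omega_{2k}}(g(n))$. The same holds for every larger strictly increasing $g$.
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
Let the tree order be part of the input.
\begin{enumerate}[(a)]
\item Over finite words, satisfiability of forward formulae and of backward formulae is decidable and $\Fe$-complete.
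\item Over infinite words, satisfiability of lazy formulae is decidable and $\Fe$-complete.
\item Over infinite words, satisfiability of forward formulae and of $\ND^+$ is $\Pi^0_1$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Proposition~\ref{prp:hard} and Theorem~\ref{thm:undec}. For forward and lazy formulae, decidability and membership in $\Pi^0_1$ follow from Lemma~\ref{lem:trans} and Theorem~\ref{thm:tiles}. For a backward formula $\varphi$, let $\varphi'$ be obtained by mirroring all temporal operators and negating all offsets. A finite word satisfies $\varphi$ iff its reversal satisfies the forward formula $\F(\neg\X\top\land\varphi')$.

It remains to bound the time in (a) and (b). The automaton is constructed in elementary time, and its tiles are recognised in elementary time. Let $n$ bound $k+|\Gamma|+b+|c|$ and the size of the automaton's description, and write $f=F_{g,\Omega_{2k}}$. By~\eqref{eq:control} and Lemma~\ref{lem:length}, the set $\Min(c)$ is computed in time elementary in $f(g(n))$. The procedure of Lemma~\ref{lem:lazy} has recursion depth at most $k+1$. In each call, the number and the sizes of the recursive instances are elementary in $f(g(n))$, where $n$ is the parameter of that call. Choose $g$ large enough to dominate these elementary overheads. As $f\ge g$, the total time is at most
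\[
f^{O(k)}(n)\le F_{g,\Omega_{2k}+1}(O(n))\le F_{g,\varepsilon_0}(O(n)),
\]
and (F1) applies.\qed
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Fix a tree order $(A,\le)$ and a set $Z\subseteq A$. Consider the $\ND^+$ formulae in which $\C^r_x$ with $r\ne0$ is allowed only for $x\in Z$. Their satisfiability over infinite words is decidable if $Z=\emptyset$ or $A$ is an antichain, and $\Pi^0_1$-complete otherwise.
\end{corollary}
\begin{proof}
If $Z=\emptyset$, the formulae are lazy. If $A$ is an antichain, they belong to BD-LTL, which is decidable over infinite words~\cite[Theorem~3]{KSZ}. Otherwise apply Theorem~\ref{thm:undec} with some $z\in Z$, and Theorem~\ref{thm:main}(c).\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} Balasubramanian, A.R., Schmidt, F.: The complexity of nested reset counter systems. In: LICS (2026). arXiv:2605.14850
\bibitem{DHLT} Decker, N., Habermehl, P., Leucker, M., Thoma, D.: Ordered navigation on multi-attributed data words. In: CONCUR, LNCS 8704 (2014). Numbering as in arXiv:1404.6064
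\bibitem{DT} Decker, N., Thoma, D.: On Freeze LTL with ordered attributes. In: FoSSaCS (2016). arXiv:1504.06355
\bibitem{DL} Demri, S., Lazi\'c, R.: LTL with the freeze quantifier and register automata. ACM Trans. Comput. Log. 10(3) (2009)
\bibitem{FHL} Figueira, D., Hofman, P., Lasota, S.: Relating timed and register automata. In: EXPRESS (2010). arXiv:1011.6432
\bibitem{FS} Finkel, A., Schnoebelen, Ph.: Well-structured transition systems everywhere! Theor. Comput. Sci. 256 (2001)
\bibitem{HSS} Haase, C., Schmitz, S., Schnoebelen, Ph.: The power of priority channel systems. Log. Methods Comput. Sci. 10(4) (2014)
\bibitem{Hig} Higman, G.: Ordering by divisibility in abstract algebras. Proc. London Math. Soc. (3) 2 (1952)
\bibitem{KSZ} Kara, A., Schwentick, T., Zeume, T.: Temporal logics on words with multiple data values. In: FSTTCS (2010). Numbering as in arXiv:1010.1139
\bibitem{MH} Miyano, S., Hayashi, T.: Alternating finite automata on $\omega$-words. Theor. Comput. Sci. 32 (1984)
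\bibitem{OW} Ouaknine, J., Worrell, J.: On metric temporal logic and faulty Turing machines. In: FoSSaCS (2006)
\bibitem{Sch14} Schmitz, S.: Complexity bounds for ordinal-based termination. In: RP (2014). arXiv:1407.5896
\bibitem{Sch16} Schmitz, S.: Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1) (2016)
\bibitem{SS} Schmitz, S., Schnoebelen, Ph.: Multiply-recursive upper bounds with Higman's lemma. In: ICALP (2011). arXiv:1103.4399
\end{thebibliography}

\appendix

\section{Hardness without Offsets}\label{app:hard}

\begin{proof}[of Proposition~\ref{prp:hard}]
A \emph{nested counter system} rewrites unordered labelled trees of height at most $k$. A rule $((p_0,\dots,p_i),(q_0,\dots,q_j))$ selects a path from the root labelled $p_0,\dots,p_i$, and relabels its node on level $l$ by $q_l$ for all $l\le\min(i,j)$. If $i<j$, it appends a chain labelled $q_{i+1},\dots,q_j$. If $j<i$, it deletes the subtree at the selected node on level $j+1$. Coverability is $\Fe$-hard when $k$ is part of the input~\cite{DT,BS}. We may assume that the initial tree is a single node labelled $q_{\mathrm{in}}$, and that the target is a root label $q_{\mathrm{fin}}\ne q_{\mathrm{in}}$. For this, add rules that first build the given initial tree and finally mark a copy of the target tree, node by node and with a private label for each node.

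Pad all rules to length $k+1$, using a new symbol $\mathit{new}$ on the left and a new symbol $\mathit{dead}$ on the right. Write $L_l(\pi)$ and $R_l(\pi)$ for the entries of rule $\pi$ on level $l$. Take the attributes $1<\dots<k$, and one proposition for each rule. We write a run backwards, and let the tuples at a position name the nodes of the selected path.

An LTL formula says that the word consists of a non-empty finite block with one rule per position, followed only by positions without rules, if any. It also says that the first rule has $R_0=q_{\mathrm{fin}}$, the last has $L_0=q_{\mathrm{in}}$, and $L_0(\pi)=R_0(\pi')$ whenever $\pi'$ directly follows $\pi$. For each rule $\pi$ and each $1\le l\le k$ we add
\[
\begin{array}{l@{\qquad}l}
\G(\pi\to\C^0_l\neg\X^=\top)&\text{if }L_l(\pi)=\mathit{new},\\[2pt]
\G\bigl(\pi\to\C^0_l\X^=\bigvee\{\pi'\mid R_l(\pi')=L_l(\pi)\}\bigr)&\text{otherwise.}
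\end{array}
\]
Read from right to left, the block of a model is a run: a node on the path is either fresh or was last given the label that the rule requires. A dead node cannot be selected again, and so neither can its descendants. Conversely, a run gives a finite model if we use fresh values for created and padding nodes. Appending infinitely many positions with fresh values and no rule gives an infinite model. Mirroring the formula, as in the proof of Theorem~\ref{thm:main}, gives the claim for $\ND^-$.\qed
\end{proof}

\section{Length of Bad Sequences}\label{app:length}

\begin{proof}[of Lemma~\ref{lem:length}]
We use residuals as in~\cite{SS}. Define inductively a \emph{polynomial} as a finite sum of monomials, and a \emph{monomial} as a product $V_1^*\times\dots\times V_l^*$ of starred polynomials. Empty sums and products are allowed. These expressions denote quasi-orders, by disjoint union, componentwise order and subsequence embedding. The \emph{norm} of an element is the greatest length of a sequence occurring in it, or $0$ if there is none. With $\oplus$ the natural sum, assign ordinals by
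\[
o(M_1+\dots+M_l)=\bigoplus_i o(M_i),\qquad
o(V_1^*\times\dots\times V_l^*)=\omega^{\bigoplus_i\omega^{o(V_i)}}.
\]
Then $\|o(W)\|$ is at most the size of the expression $W$.

Let $W_0$ be the sum of $|\Gamma|$ empty products, and $W_{h+1}$ the sum of $|\Gamma|$ copies of $W_h^*$. Up to isomorphism, the trees of height at most $k$ under $\sqsubseteq$ form $W_k$, and the norm of a tree is at most its size. By induction, $o(W_k)<\Omega_{2k+1}$.

\emph{Claim.} Let $W$ be a polynomial, $v\in W$ and $W/v=\{u\in W\mid v\not\le u\}$. There are a polynomial $W'$ with $o(W')<o(W)$ and a map $h\colon W/v\to W'$ that does not increase norms, such that $h(u)\le h(u')$ implies $u\le u'$. The size of $W'$ is elementary in the size of $W$ and the norm of $v$.

We use induction on the nesting of stars. Let $v$ lie in the monomial $M=V_1^*\times\dots\times V_l^*$. The other monomials are kept, and $h$ is the identity on them. If $u\in M$ and $v\not\le u$, then some component $u_i$ is not above $v_i=y_1\dots y_p$. Matching the $y_j$ greedily from the left gives
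\[
u_i=z_1x_1z_2\dots x_{q-1}z_q,\qquad 1\le q\le p,\quad x_j\in V_i,\quad z_j\in(V_i/y_j)^*.
\]
Let $V_{ij}$ be the polynomial that the induction hypothesis provides for $V_i/y_j$. Replace $M$ by the sum, over all $i$ and $q$, of the products obtained from $M$ by substituting
\[
V_{i1}^*\times\dots\times V_{iq}^*\times V_i^{\,q-1}
\]
for $V_i^*$, and multiply out. If $l=0$, this simply removes $M$. The map $h$ sends $u$ to its decomposition, with the maps from the induction hypothesis applied to the letters of the $z_j$. It does not increase norms. Comparable images lie in the same summand, and embeddings of the factors concatenate to an embedding of the components. So $h(u)\le h(u')$ implies $u\le u'$.

Each new monomial arises from $M$ by replacing some $V_i^*$ with finitely many factors $V^*$ that satisfy $o(V)<o(V_i)$. Indeed, $V$ is either some $V_{ij}$ or occurs starred within $V_i$. So each new monomial has an ordinal below $o(M)$. As $o(M)$ is a power of $\omega$, so does their sum, and $o(W')<o(W)$.

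Let $s$ be the size of $W$ and $p$ the norm of $v$. There are at most $ps^{p+1}$ new monomials. Each has size $O((p+1)(s+s'))$, where $s'$ bounds the sizes of the $V_{ij}$. The induction has depth at most $s$, so $W'$ has size $(s+p+2)^{O(s(p+1))}$. This proves the claim.

Now take a bad sequence as in the lemma. Apply the claim to its first element and map the remaining elements by $h$. They form a bad sequence in $W'$, and their norms have not grown. Repeating this gives one polynomial per element, starting with $W_k$, with strictly decreasing ordinals below $\Omega_{2k+1}=\omega^{\Omega_{2k}}$. The size of $W_k$ is elementary in $n$, and the $i$-th element has norm at most $(i+1)n$. Hence, for every sufficiently large elementary $g$, chosen independently of $k$ and $\Gamma$, the $i$-th polynomial has size at most $g^i(g(n))$. The bound follows from (F2).\qed
\end{proof}

\end{document}
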